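# Averaging Before Consensus: Minimax Rates for Decentralized Strongly Convex Learning with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A decentralized algorithm that is stopped early is often read out by averaging the estimates of some nodes. This paper determines how accurate such an average can be. The losses are i.i.d. and strongly convex, with bounded gradients at the origin and bounded derivatives of orders 2 to $s+1$. Local computation and message size are unrestricted. Suppose that $k$ nodes are polled and the dimension is $d\ge\log k$. For every network and data placement, we give an explicit quantity that bounds the minimax mean squared error from below after $t$ rounds and from above after $3t$ rounds, up to constants. For $s=1$, no average beats the best-informed node by more than a constant factor. For $s\ge2$, a multilevel scheme attains the bound and can reach the accuracy of pooled data long before information has crossed the network. For $k$ nodes with disjoint sets of $n\ge d(\log k)^s$ samples, we find the rate in every dimension: $1/(kn)+(n\max\{1,(\log k)/d\})^{-s}$.

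**INDEX TERMS** Decentralized data analytics, Internet of Things, minimax rates, model averaging.

## I. INTRODUCTION

Internet of Things (IoT) networks often have to produce a model by a deadline. In a large network the deadline may come before the nodes agree, and even before they have heard from one another. Zhao [1, Remark 3] points to this situation. He suggests averaging the estimates of available nodes, and proposes that nodes with more data be treated as the "critical" ones when only a few can be read. The theorems of [1] concern the limit of infinitely many broadcasts, so they leave three questions open.

a). Accuracy. How good can an average be before consensus, under the best local algorithm?

b). Latency. How many rounds does it need to match centralized processing?

c). Critical nodes. Which nodes should be read?

We answer these questions for i.i.d. smooth strongly convex losses. Call the samples that can have influenced a node its *view*. Let $V$ be the size of the largest polled view, and let $N(v)$ count the samples that lie in some polled view of size at least $v$. When $d\ge\log k$, the minimax error is

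$$
\Psi_1=\frac1V,\qquad \Psi_s[N]=\sum_{j\ge0}\frac{2^{j(1-s)}}{2^j+N(2^j)}\quad(s\ge2), \tag{1}
$$

up to constant factors and a factor of three in the number of rounds. Here $s=1$ corresponds to Lipschitz gradients and $s=2$ to Lipschitz Hessians.

## II. RELATED WORK

Nedić [2] and Zhao [1] prove asymptotic convergence of broadcast methods. Lower bounds for networks usually restrict the local computation, as in Scaman *et al.* [3]. Kluger *et al.* [4] prove a lower bound for the averaged output of linear-span methods on paths. Vogels *et al.* [5] explain the behavior of decentralized SGD through an effective number of neighbors. Our lower bound allows arbitrary local computation and holds on each given network.

The closest work concerns one-shot averaging, in which $k$ machines hold $n$ samples each and do not interact. Zhang *et al.* [6] obtain error $O(1/(kn)+n^{-2})$ for Lipschitz Hessians. With one more derivative and a bias correction, they improve the second term to $n^{-3}$. Shamir *et al.* [7] give examples in which these two estimators fail to improve with $k$. Rosenblatt and Nadler [8] derive expansions for averaged empirical minimizers. These results leave open what other local estimators could achieve.

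Salehkaleybar *et al.* [9] allow any decoder but limit the number of bits. For Lipschitz gradients, their gain over one machine is a power of $k$ with exponent of order $1/d$, which anticipates our conclusion for $s=1$. Their lower bound does not cover real-valued reports or overlapping views.

Several of our tools come from elsewhere. The algorithm combines the multilevel differences of Blanchet and Glynn [10] with Richardson extrapolation, a combination studied in [11]. The lower bound uses moment matching [12], bump constructions for smooth functionals [13], and low-degree likelihood expansions [14]. The link between bias and approximation theory is developed in [15]. Our low-dimensional estimator uses the surrogate objective of [7], Fourier debiasing [16], and the Poisson product estimator [17].

This paper makes three contributions, which to our knowledge are new.

1) We prove the lower bound (1), for $d\ge\log k$, for all local algorithms and arbitrarily overlapping views.

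2) We match it on every network within a factor of three in rounds, with constants independent of the dimension.

3) For equal disjoint views of size $n\ge d(\log k)^s$, we determine the rate in every dimension. This shows that the threshold $d\asymp\log k$ is sharp.

## III. PROBLEM FORMULATION

Fix an integer $s\ge1$ and a constant $K\ge3$. Let $\mathcal F_s$ consist of the $C^{s+1}$ functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and

$$
\|\nabla f(0)\|\le K,\qquad \nabla^2f\succeq I/K,\qquad \|\nabla^rf\|\le K\quad(2\le r\le s+1).
$$

Derivatives are measured in operator norm. The minimizer of any such function has norm at most $K^2$. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $s$ and $K$. Logarithms are natural.

A *sample* is a loss drawn from an unknown distribution $P$ on $\mathcal F_s$. Each of the $m$ nodes of a known graph holds a known number of independent samples, $n_{\rm all}$ in total. The target is

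$$
x^*=\arg\min_x F(x),\qquad F=\mathbb E_{f\sim P}f .
$$

The target in [1] is the minimizer of the sum of all the losses. By Lemma 3(b) below, root mean squared errors for the two targets differ by at most $Cn_{\rm all}^{-1/2}$.

A set $S$ of $k$ nodes is polled. Node $i\in S$ has a view $B_i$, which is a fixed set of sample indices. After $t$ synchronous rounds, the view $B_i(t)$ consists of the samples within $t$ hops of $i$. Under a fixed broadcast schedule, it consists of the samples from which a time-ordered chain of broadcasts reaches $i$. An *averaging rule* is an estimator

$$
\hat x=\sum_{i\in S}y_i\big((f_a)_{a\in B_i}\big), \tag{2}
$$

where the reports $y_i$ are arbitrary measurable functions that may share randomness. Any weighted average with data-independent weights has this form. In particular, (2) covers the averaged output of the algorithms in [1], [2] under any fixed schedule. Define

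$$
R_s=\inf_{\hat x}\sup_P\mathbb E\|\hat x-x^*\|^2,\qquad V=\max_{i\in S}|B_i|,\qquad \Lambda=\max\Big\{1,\frac{\log k}{d}\Big\},
$$

and assume $V\ge1$.

A *cell* is a set of samples contained in one polled view. We use two nonincreasing profiles:

- $N(v)$ is the size of the union of the polled views of size at least $v$.
- $M(v)$ is the largest total size of a family of disjoint cells, each of size at least $v$.

For the views $B_i(t)$, we write $R_s(t)$ for the minimax error and $\Psi_s(t)$ for the quantity (1).

## IV. ALGORITHM DESIGN

For $s=1$, a node with the largest view reports the minimizer of the losses in that view, and the others report zero.

For $s\ge2$, the nodes report corrections at several scales. Define coefficients $c_q$ by

$$
p(y)=\sum_qc_qy^q=\prod_{i=1}^{s-2}\frac{2^iy-1}{2^i-1},
$$

with $p=1$ when $s\le2$. Thus $p(1)=1$ and $p(2^{-i})=0$ for $1\le i\le s-2$.

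A *bundle of level $j$* is a cell divided into $2^{s-1}$ blocks of $2^j$ samples. For each choice of $2^q$ blocks, minimize the sum of their losses, and let $A_q$ be the mean of these minimizers. The bundle's correction is

$$
D_0=\sum_qc_qA_{q+1}\quad(j=0),\qquad D_j=\sum_qc_q(A_{q+1}-A_q)\quad(j\ge1). \tag{3}
$$

**Algorithm 1** Multilevel Averaging

**Input:** The views and the numbers $k_j$ in (4).

1. Before seeing the data, choose $k_j$ bundles of each level $j$, all pairwise disjoint.
2. Assign each bundle to a polled node whose view contains it.
3. Each node reports the sum of $D_j/k_j$ over its bundles.
4. The collector adds the reports.

## V. INTERPRETATION OF THE PROPOSED ALGORITHM

### A. ALGORITHM INTERPRETATION

Averaging reduces variance but leaves bias. The means of the corrections (3) add up to $x^*$, and each level removes most of the bias left by the levels below it. High levels need large views, but they have small variance and so need few bundles. Small views therefore supply the variance reduction, while large views remove the bias. An individual report need not be a good estimate of $x^*$.

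### B. PARAMETER SETTINGS

Set

$$
n_j=M(2^{j+s}),\qquad n_j'=\min_{0\le l\le j}2^{-(j-l)/2}n_l,\qquad k_j=\lfloor n_j'/2^{j+s+3}\rfloor . \tag{4}
$$

The geometric decay of $n'_j$ leaves enough samples for every level. Appendix B gives the allocation.

### C. A TOY EXAMPLE

Let $s=2$, $t=0$ and $d\ge\log(n^2+1)$. A gateway holds $n^2$ samples, and $n^2$ sensors hold $n$ samples each. The gateway alone has minimax error of order $n^{-2}$. So does the best average of all the sensors. When both groups are polled, (1) is of order

$$
\frac1{n^3}+\frac1{n\cdot n^2}+\frac1{n^4}\asymp n^{-3},
$$

which is the accuracy of pooled data.

## VI. CONVERGENCE ANALYSIS

We first collect the required lemmas. The main results are Theorems 5–8.

**Lemma 1** (Matrix Chernoff bound [18]): Let $X_1,\dots,X_\ell$ be independent $d\times d$ symmetric matrices with $0\preceq X_a\preceq\rho I$ and $\mathbb EX_a=I$. Then $\ell^{-1}\sum_aX_a\succeq I/2$ with probability at least $1-de^{-\ell/(8\rho)}$.

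**Lemma 2:** Let $g$ be $C^{s+1}$, with $\nabla^2g\succeq I/K$ and $\|\nabla^rg\|\le a\le K$ for $3\le r\le s+1$. Then $(\nabla g)^{-1}$ is $K$-Lipschitz, and its derivatives of orders $2,\dots,s$ have norm at most $Ca$.

*Proof:* The first derivative is the inverse Hessian. By induction, each higher derivative is a sum of boundedly many compositions of inverse Hessians and derivatives $\nabla^rg$ with $r\ge3$. Each composition contains at least one of the latter. Operator norms are submultiplicative. □

Let $F_n$ be the mean of $n$ samples, let $x_n$ be its minimizer, and put $z=F_n-F$. A *form of degree $r$* is a random vector $L(z,\dots,z)$, where the map $L$

- is $r$-linear in the derivatives of its arguments at $x^*$,
- does not depend on $n$, and
- satisfies $\|L(f_1-F,\dots,f_r-F)\|\le C$ for all $f_1,\dots,f_r\in\mathcal F_s$.

All degrees $r$ and moment orders $a$ below are bounded in terms of $s$.

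**Lemma 3:**

(a) A form of degree $r$ has $L^a$ norm at most $Cn^{-r/2}$. Its mean is a polynomial in $1/n$ of degree at most $r-1$, with no constant term.

(b) $\|x_n-x^*\|_{L^a}\le Cn^{-1/2}$. Moreover, there are forms $u_r$ of degree $r$ such that

$$
\|x_n-x^*-u_1-\dots-u_{s-1}\|_{L^2}\le Cn^{-s/2}.
$$

(c) If the derivatives of $\Gamma:\mathbb R^d\to\mathbb R^d$ of orders $1,\dots,s$ are bounded by $\eta$, then

$$
\Big\|\sum_qc_q\,\mathbb E\,\Gamma(x_{2^qn})-\Gamma(x^*)\Big\|\le C\eta n^{-s/2}.
$$

*Proof:* (a) Write the form as $n^{-r}\sum L(f_{i_1}-F,\dots,f_{i_r}-F)$. Expand the $2a$-th power of its norm into products of inner products. Each term has $2ar$ indices, and its mean is zero if some index occurs exactly once. There are at most $Cn^{ar}$ other terms, and each is bounded. This gives the moment bound.

For the mean, group the index tuples by their pattern of coincidences. A contributing pattern has $e$ distinct indices, with $1\le e\le r/2$. Its coefficient is $n^{-r}n(n-1)\cdots(n-e+1)$, which is a polynomial of the stated kind.

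(b) Strong convexity gives $\|x_n-x\|\le K\|\nabla F_n(x)\|$ for every $x$. The vector $\nabla F_n(x^*)$ is a form of degree one. This proves the first claim, and also the second when $s=1$.

For $s\ge2$, put $T_q(f)=\nabla^{q+1}f(x^*)/q!$. Then

$$
\nabla F_n(x^*+u)=\sum_{q=0}^{s-1}\big(T_q(F)+T_q(z)\big)[u,\dots,u]+O(\|u\|^s),
$$

and $T_0(F)=0$. Substitute $u=u_1+\dots+u_{s-1}$. For $r\le s-1$, the part of the sum that has degree $r$ in $z$ is $\nabla^2F(x^*)u_r$ plus terms that involve no $u_l$ with $l\ge r$. Choose $u_r$ recursively to cancel it. Each $u_r$ is then a form, and the uncancelled terms are forms of degree at least $s$. By (a), $\|\nabla F_n(x^*+u)\|_{L^2}\le Cn^{-s/2}$. Strong convexity finishes the proof.

(c) Replace each minimizer by its expansion from (b), and expand $\Gamma$ at $x^*$ to order $s-1$. The result is $\Gamma(x^*)$ plus $\eta$ times a sum of forms, with error $C\eta n^{-s/2}$ in mean. Forms of degree at least $s$ fit within this error. The means of the others are combinations of $(2^qn)^{-i}$ with $1\le i\le s-2$, and these cancel because $p(2^{-i})=0$. □

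**Lemma 4:** For $s\ge2$, we have $\mathbb E\|D_j\|^2\le C2^{-js}$ and $\sum_{j\ge0}\mathbb ED_j=x^*$.

*Proof:* The partial sum over $j<J$ telescopes to $\sum_qc_q\mathbb Ex_{2^{J+q}}$, which tends to $x^*$. Also, $D_0$ is bounded.

Let $j\ge1$, and let $z_a$ be the mean loss of block $a$ minus $F$. Expand every minimizer in $A_q$ by Lemma 3(b), and put $b=2^q$. Averaging a form of degree $r\le s-1$ over the choices of $b$ blocks gives

$$
\sum_{a_1,\dots,a_r}L(z_{a_1},\dots,z_{a_r})\;b^{-r}\prod_{l=0}^{e-1}\frac{b-l}{2^{s-1}-l},
$$

where $e\ge1$ is the number of distinct indices among $a_1,\dots,a_r$. This is a polynomial in $1/b$ of degree at most $s-2$, and its random coefficients do not depend on $q$. The combination (3) sends $b^{-i}$ to $(2^{-i}-1)p(2^{-i})$, which is zero for $0\le i\le s-2$. Only the remainders survive, and they have $L^2$ norm at most $C2^{-js/2}$. □

### A. MINIMAX RATES

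**Theorem 5:** For any views and any $d$, we have $R_s\ge c(\Lambda V)^{-s}$. If $s\ge2$ and $d\ge\log k$, then also $R_s\ge c\Psi_s[N]$.

*Proof:* See Appendix A. □

**Theorem 6:** For any views and any $d$, we have $R_1\le C/V$. For $s\ge2$, Algorithm 1 has mean squared error at most $C\Psi_s[M]$.

*Proof:* See Appendix B. □

**Theorem 7:** Let $d\ge\log k$. For every graph, data placement, polled set and $t\ge0$,

$$
R_s(t)\ge c\,\Psi_s(t),\qquad R_s(3t)\le C\,\Psi_s(t).
$$

If $s=1$ or the views $B_i(t)$ are disjoint, then $R_s(t)\asymp\Psi_s(t)$. If $|B_i(3t)|\le\beta|B_i(t)|$ for all $i\in S$, then $R_s(t)\le C\beta\Psi_s(t)$.

*Proof:* By Theorems 5 and 6, it suffices to compare $M$ with $N$. For disjoint views they are equal.

In general, fix $v$. Among the polled nodes with $|B_i(t)|\ge v$, choose a maximal set of centers whose views are disjoint. Every other such node $i$ shares a sample with some center $i'$, so $B_i(t)\subseteq B_{i'}(3t)$. Give each center its radius-$t$ view. Assign every remaining sample counted by $N(v)$ to a center within distance $3t$. The resulting cells show that $M(v)$ at radius $3t$ is at least $N(v)$ at radius $t$.

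Under the growth condition, the radius-$t$ views of the centers already have total size at least $N(v)/\beta$. □

**Theorem 8:** Suppose the $k$ views are disjoint and each has size $n\ge d(\log k)^s$. Then, in every dimension $d$,

$$
R_s\asymp\frac1{kn}+\frac1{(\Lambda n)^s}.
$$

*Proof:* See Appendix C. □

*Remark 1:* For $s=1$, Theorem 8 says that the best average of $k$ nodes is worth $\Theta(\max\{1,(\log k)/d\})$ nodes. It also shows that the lower bound in Theorem 7 can fail when $d=o(\log k)$.

## VII. CASE STUDY

The following applications are consequences of the theorems.

### A. PLANAR SENSOR NETWORKS

Consider a two-dimensional square torus with $m$ nodes and one sample per node. Poll all nodes, and let $d\ge\log m$. The growth condition of Theorem 7 holds with an absolute constant, so

$$
R_s(t)\asymp m^{-1}+(t+1)^{-2s}.
$$

Centralized accuracy $O(1/m)$ therefore takes $\Theta(m^{1/(2s)})$ rounds. Any single node needs order $m^{1/2}$ rounds, since it must see order $m$ samples. With only Lipschitz gradients, averaging saves at most a constant factor. With Lipschitz Hessians, order $m^{1/4}$ rounds are necessary and sufficient.

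### B. ONE-SHOT MODEL AVERAGING

For $s\ge2$, Theorem 8 shows that the pooled rate $1/(kn)$ is attainable exactly when $k=O(n^{s-1}\Lambda^s)$. When $d\ge\log k$, no local estimator improves the terms $n^{-2}$ and $n^{-3}$ of [6] on $\mathcal F_2$ and $\mathcal F_3$. In fixed dimension an improvement is possible. For $s=2$, the largest admissible $k$ is then of order $n\log^2n$.

### C. CRITICAL NODES

Let $d\ge\log m$. For $s=1$, one node with the largest view is optimal up to a constant. For $s\ge2$, the relevant quantities are the coverages $N(2^j)$.

Given a budget $k$, run greedy maximum coverage separately for each $j$, choosing up to $k$ nodes among those with views of size at least $2^j$. Each run achieves a fraction $1-1/e$ of the best coverage [19]. The union has at most $k(1+\log_2n_{\rm all})$ nodes, and its value of (1) is at most $e/(e-1)$ times that of any $k$ nodes.

## VIII. CONCLUSION

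For i.i.d. smooth strongly convex losses and $d\ge\log k$, formula (1) determines the accuracy of averaging before consensus on every network, up to constants in error and rounds. The upper bounds let a node use all the losses in its view, so they give no bandwidth or privacy guarantee. The lower bounds concern collectors that add the reports. Sharp rates for unequal views in low dimension, and for non-identically distributed data, remain open.

## APPENDIX A: PROOF OF THEOREM 5

We prove a bound for a chosen list of scales and then select the scales.

**Proposition 9:** Let $J\le d$ and $\lambda\le v_1<\dots<v_J$ be positive integers. Assume one of the following:

(i) $J=1$, and either $\lambda d\ge\log k$ or $\lambda=v_1$.

(ii) $s\ge2$, $\lambda=1$, $d\ge\log k$, and $v_{j+1}\ge2^{21}v_j$ for all $j<J$.

Then

$$
R_s\ge c\sum_{j=1}^J\frac{(\lambda v_j)^{1-s}}{\lambda v_J+N(v_j)}.
$$

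*Proof:* **Step 1: Signs that low-degree polynomials cannot detect.** Put

$$
\alpha_j=10^{-2}\sqrt{\lambda/v_j},\qquad \delta_j=\alpha_j/(12\lambda),\qquad H=\delta_J/100 .
$$

Then $\delta_j^2\asymp1/(\lambda v_j)$ and $\alpha_{j+1}\le\delta_j/100$.

Let $X_j$ be a maximal $\delta_j$-separated subset of $[-\alpha_j/\sqrt d,\alpha_j/\sqrt d]^d$. A ball of radius $\delta$ has volume at most $(2\pi e\delta^2/d)^{d/2}$. Hence

$$
|X_j|\ge\Big(\frac{24\lambda}{\sqrt{2\pi e}}\Big)^d>(2e\lambda)^d\ge\binom{\lambda d+d}{d}.
$$

The last number is the dimension of the space of polynomials of degree at most $\lambda d$. So some nonzero signed measure $\nu_j$ on $X_j$ annihilates all these polynomials. Normalize $|\nu_j|$ to be a probability measure, and write $\nu_j=\sigma_j|\nu_j|$ with $\sigma_j:X_j\to\{\pm1\}$.

For $w_l\in X_l$, put $\theta_j=w_1+\dots+w_j$, with $\theta_0=0$ and $\theta=\theta_J$.

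**Step 2: The losses.** Fix a smooth function $\chi$ that equals 1 on $(-\infty,1/64]$ and 0 on $[1/16,\infty)$. Let $g_1(y)=y_1^2/2$ and $g_j(y)=y_1y_j$ for $j\ge2$. For a small constant $\gamma>0$, define

$$
\psi(y)=\frac{\|y\|^2}2+\gamma\sum_{j=1}^J\ \sum_{w_1,\dots,w_j}\delta_j^{s-1}\sigma_j(w_j)\,g_j(y-\theta_j)\,\chi\Big(\frac{\|y-\theta_j\|^2}{\delta_j^2}\Big).
$$

A level-$j$ summand is supported within distance $\delta_j/4$ of $\theta_j$, and it is quadratic within distance $\delta_j/8$. The supports of its descendants lie inside that quadratic region. The supports at any one level are disjoint.

The $r$-th derivative of a summand is bounded by $C\delta_j^{s+1-r}$, independently of $d$. For $r\le s$ these bounds are summable over $j$. For $r=s+1$, at most one summand contributes at each point, because either $J=1$ or $r\ge3$. Thus all derivatives of $\psi-\|y\|^2/2$ of orders $1,\dots,s+1$ are bounded by $C\gamma$.

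Let $\varphi$ be the convex conjugate of $\psi$, so that $\nabla\varphi=(\nabla\psi)^{-1}$. By Lemma 2, for small $\gamma$,

$$
f_\zeta(x)=\varphi(x)-\varphi(0)-\langle\zeta,x\rangle
$$

belongs to $\mathcal F_s$ whenever $\|\zeta\|\le2$. Generate each sample from $d+1$ independent bits in $\{\pm1\}$ by

$$
\zeta=d^{-1/2}(\xi_1,\dots,\xi_d)+\xi_0e_1 .
$$

The *address bits* $\xi_1,\dots,\xi_d$ have mean vector $\sqrt d\,\theta$. The *shift bit* $\xi_0$ has mean $\eta\in[0,2H]$. All these means lie in $[-1/2,1/2]$.

The population minimizer is $x^*(\theta,\eta)=\nabla\psi(\theta+\eta e_1)$. The point $\theta+\eta e_1$ lies in the quadratic region around every $\theta_j$. So for $0\le\eta\le\eta+h\le2H$,

$$
x^*(\theta,\eta+h)-x^*(\theta,\eta)=h\Big(e_1+\gamma\sum_j\delta_j^{s-1}\sigma_j(w_j)e_j\Big). \tag{5}
$$

**Step 3: The large views.** Let $\hat x$ be an averaging rule with worst-case mean squared error $\rho^2<\infty$. On our finite sample space, the deterministic rules form a linear subspace. Averaging over the shared randomness stays in that subspace and does not increase the error. We may therefore take $\hat x$ deterministic. Let $\varepsilon_j(\theta,\eta)$ be the root mean squared error of its $j$-th coordinate. Then $\sum_j\varepsilon_j^2\le\rho^2$.

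Fix $j$. Let $U$ be the union of the views of size at least $v_j$, so $|U|=N(v_j)$. Put $h_j=\min\{H,\tfrac12|U|^{-1/2}\}$, with $h_j=H$ if $U$ is empty. Let $\mu(\eta',\eta'')$ be the mean of $\hat x_j$ at address $\theta$ when the shift bits have mean $\eta'$ in $U$ and $\eta''$ outside $U$.

Take $\eta\in[0,H]$. Changing the shift mean on $U$ from $\eta$ to $\eta+h_j$ has chi-squared divergence at most $(1+2h_j^2)^{|U|}-1\le1$. By Cauchy–Schwarz,

$$
|\mu(\eta+h_j,\eta)-\mu(\eta,\eta)|\le\varepsilon_j(\theta,\eta).
$$

Put $G=\mu(\eta+h_j,\eta+h_j)-\mu(\eta+h_j,\eta)$. Adding the biases at the two endpoints gives

$$
\big|x_j^*(\theta,\eta+h_j)-x_j^*(\theta,\eta)-G\big|\le2\varepsilon_j(\theta,\eta)+\varepsilon_j(\theta,\eta+h_j). \tag{6}
$$

**Step 4: The small views.** We claim that, with $\eta$ and the other $w_l$ fixed,

$$
\Big|\int G\,d\nu_j(w_j)\Big|\le\rho/d. \tag{7}
$$

Use the instance with parameters $(\theta_{j-1},0)$ as a reference. It does not depend on $w_j$. Standardize each bit under the reference law, and expand $\hat x_j$ in the orthonormal basis of products of standardized bits. Let $a_T$ be the coefficient of the set $T$ of bits. Then $\sum_{T\ne\emptyset}a_T^2\le\rho^2$. By (2), $a_T=0$ unless all the bits of $T$ come from one view.

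Under another product law, the mean of $\hat x_j$ is $\sum_Ta_T\prod_{b\in T}\Delta_b$, where $\Delta_b$ is the new mean of standardized bit $b$. Sets $T$ whose bits all come from $U$ cancel in $G$. Every other contributing set lies in a view with fewer than $v_j$ samples.

A term with at most $\lambda d$ address bits is a polynomial in $w_j$ of degree at most $\lambda d$, so $\nu_j$ annihilates it. If $J=1$ and $\lambda=v_1$, no term remains and (7) holds.

Otherwise $k\le e^{\lambda d}$. Under either of the two laws in $G$, the sum of $\Delta_b^2$ over a small view is at most

$$
\tfrac43v_j\big(d\|\theta-\theta_{j-1}\|^2+4H^2\big)\le2v_jd\alpha_j^2=2\cdot10^{-4}\lambda d=:W .
$$

The sum of $\prod_{b\in T}\Delta_b^2$ over the $r$-element sets $T$ in that view is at most $W^r/r!$. For $r>\lambda d$, this is at most $(eW/r)^r\le e^{-7r}$. By Cauchy–Schwarz, the remaining part of $G$ is at most

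$$
2\rho\big(ke^{-7\lambda d}\big)^{1/2}\le2\rho e^{-3d}\le\rho/d .
$$

This proves (7).

**Step 5: Adding the scales.** Let $\bar\varepsilon_j^{\,2}$ be the mean of $\varepsilon_j^2$ when the $w_l$ are independent with laws $|\nu_l|$ and the shift is uniform on $[0,2H]$. This law does not depend on $j$, so $\sum_j\bar\varepsilon_j^{\,2}\le\rho^2$.

Integrate the expression inside the absolute value in (6) against $\nu_j$, against $|\nu_l|$ for $l\ne j$, and against the uniform law of $\eta$ on $[0,H]$. The measure $\nu_j$ annihilates constants, and $\int\sigma_j\,d\nu_j=1$. So (5) and (7) give

$$
\gamma\delta_j^{s-1}h_j\le\rho/d+3\sqrt2\,\bar\varepsilon_j .
$$

Since $J\le d$, it follows that $\sum_j\gamma^2\delta_j^{2s-2}h_j^2\le36\rho^2$. Finally, $h_j^2\ge c/(\lambda v_J+N(v_j))$. This proves the proposition. □

For the first claim of Theorem 5, use case (i) with $v_1=V+1$ and $\lambda=\min\{\lceil\Lambda\rceil,V+1\}$. Here $N(v_1)=0$.

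For the second claim, divide the terms of (1) into groups. Those with $2^j>V$ form one group. The others satisfy $V\le N(2^j)\le kV$, and we group them by $\lfloor\log_2(N(2^j)/V)\rfloor$. There are at most $\log_2k+2\le4d$ groups. Since $s\ge2$, each group sums to at most eight times its first term.

Keep the $d$ largest first terms, or all of them if there are fewer. Among these, keep the residue class of $j$ modulo 21 with the largest sum. The retained terms carry a constant fraction of $\Psi_s[N]$. Their scales $v_1<\dots<v_J$ satisfy (ii), and $v_J\le2V\le2(v_j+N(v_j))$ for every $j$. Proposition 9 now gives $R_s\ge c\Psi_s[N]$. □

## APPENDIX B: PROOF OF THEOREM 6

The case $s=1$ is Lemma 3(b). Let $s\ge2$.

We first show that the bundles exist. Level $j$ uses at most $n'_j/16$ samples, and $n'_{j+1}\le n'_j/\sqrt2$. Hence the levels from $j$ upward use at most $n_j/4$ samples in total.

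Allocate the levels from the highest down. At level $j$, take disjoint cells of size at least $2^{j+s}$ and total size $n_j$. Remove the samples already used, and cut the rest of each cell into bundles of size $2^{j+s-1}$. Removal costs at most $n_j/4$ samples, and rounding costs at most $n_j/2$. At least $n_j/4$ samples remain in bundles, which is enough.

The sequence $k_j$ is nonincreasing. Let $J$ be the first index with $k_J=0$. The bundles are independent, so Lemma 4 bounds the variance and the squared bias:

$$
\mathbb E\|\hat x-x^*\|^2\le C\sum_{j<J}\frac{2^{-js}}{k_j}+C2^{-Js}\le C\sum_{j\le J}\frac{2^{j(1-s)}}{2^j+n'_j}.
$$

The second inequality uses $k_j\asymp n'_j/2^j\ge1$ for $j<J$, and $n'_J\le C2^J$.

If $l$ attains the minimum in (4), then $2^j+n_j'\ge2^{-(j-l)/2}(2^l+n_l)$. The last sum is therefore at most

$$
\sum_{l\ge0}\frac{2^{l(1-s)}}{2^l+M(2^{l+s})}\sum_{j\ge l}2^{(j-l)(3/2-s)}\le C\Psi_s[M].\qquad\square
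$$

## APPENDIX C: PROOF OF THEOREM 8

The lower bound $c(\Lambda n)^{-s}$ is Theorem 5. The lower bound $c/(kn)$ is the classical bound for estimating the mean of a bit $\xi_0$, applied to the losses $\|x\|^2/2-\xi_0x_1$.

For the upper bound, put $\lambda=c_*(\log k)/d$, where $c_*\le1$ is a small constant chosen below. If $\lambda<1$, Theorem 6 suffices. Assume $\lambda\ge1$. Then

$$
\lambda^s\le n,\qquad \lambda d=c_*\log k\le c_*n/d. \tag{8}
$$

We construct an estimator from one view and average its $k$ independent copies.

**Step 1: Reduction to a function of a mean.** Put $\ell=\lfloor n/(2^s+s+2)\rfloor$. For small $c_*$ we have $\ell\asymp n$. Fix an index $q$ of the polynomial $p$, and let $\tilde x$ minimize the mean of $2^q\ell$ samples. Reserve $s+2$ further batches of size $\ell$.

Let $\widehat F$ be the mean loss of the first reserved batch. Define

$$
\psi(g)=(\nabla\widehat F)^{-1}\big(\nabla\widehat F(\tilde x)-g\big)-\tilde x,\qquad \theta=\nabla F(\tilde x).
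$$

The node knows $\psi$, and $\psi(0)=0$. By Lemma 2, its derivatives of orders $1,\dots,s$ are bounded. For a fresh sample $f$, the vector $Y=\nabla f(\tilde x)$ is bounded and has conditional mean $\theta$. By Lemma 3(b), $\mathbb E\|\theta\|^{2s}\le Cn^{-s}$.

The function $\Gamma(x)=\mathbb E\,(\nabla\widehat F)^{-1}\big(\nabla\widehat F(x)-\nabla F(x)\big)$ satisfies $\Gamma(x^*)=x^*$. Differentiate it up to $s$ times in fixed unit directions. Every term of the chain rule contains a directional derivative of $\nabla\widehat F-\nabla F$, which is a mean of $\ell$ independent, centered, bounded vectors. All other factors are bounded. So the derivatives of $\Gamma$ are at most $Cn^{-1/2}$. By Lemma 3(c) and (8),

$$
\Big\|\sum_qc_q\,\mathbb E[\tilde x+\psi(\theta)]-x^*\Big\|\le Cn^{-(s+1)/2}\le C(\lambda n)^{-s/2}, \tag{9}
$$

where the bracket depends on $q$. It remains to estimate $\psi(\theta)$ with small bias.

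Let $\bar Y_1,\dots,\bar Y_{s-1}$ be the means of $Y$ over $s-1$ separate batches. Then

$$
\Pi=\sum_{r=1}^{s-1}\frac1{r!}\nabla^r\psi(0)[\bar Y_1,\dots,\bar Y_r]
$$

is conditionally unbiased for the degree-$(s-1)$ Taylor polynomial of $\psi$, evaluated at $\theta$. Also $\mathbb E\|\Pi\|^2\le C/n$. The Taylor remainder $\phi$ satisfies $\|\phi(g)\|\le C\|g\|^s$ and $\|\nabla^s\phi\|\le C$.

**Step 2: Band-limited smoothing.** Let $\Sigma=\mathbb E[YY^\top\mid\tilde x]$. Let $\widehat\Sigma$ be $I/d$ plus the mean of $YY^\top$ over another batch. Then $\operatorname{tr}\widehat\Sigma\le C$. Apply Lemma 1 to the matrices

$$
(\Sigma+I/d)^{-1/2}(YY^\top+I/d)(\Sigma+I/d)^{-1/2}\preceq CdI.
$$

It shows that the event $\mathcal E=\{\Sigma\preceq2\widehat\Sigma\}$ fails with probability at most $de^{-cn/d}$.

Let $w_1,\dots,w_d$ be independent, with density proportional to $\big(\sin(w/(2s+2))/w\big)^{2s+2}$. This density has a finite moment of order $2s$, and its characteristic function is supported in $[-1,1]$. With $(\tau_l,b_l)$ the orthonormal eigenpairs of $\widehat\Sigma$, put

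$$
W=(\lambda n)^{-1/2}\sum_l\sqrt{\tau_l}\,w_lb_l .
$$

Minkowski's inequality gives $\mathbb E_W\|W\|^{2s}\le C(\lambda n)^{-s}$.

Let $\phi_0(g)=\phi(g)\mathbf 1\{\|g\|\le r_0\}$, where $r_0=\sqrt{\lambda/n}$. With $\beta_a=(-1)^{a+1}\binom sa$, define

$$
\bar\phi=\sum_{a=1}^s\beta_a\mathbb E_W\phi_0(\theta+aW),\qquad \kappa(\omega)=\sum_{a=1}^s\beta_a\mathbb E_We^{\mathrm ia\langle\omega,W\rangle}.
$$

An $s$-th finite difference of $\phi$ with step $W$ is at most $C\|W\|^s$. Also, $\|\phi(g)-\phi_0(g)\|\le C\|g\|^{2s}/r_0^s$. Therefore

$$
\mathbb E\|\bar\phi-\phi(\theta)\|\le C(\lambda n)^{-s/2}. \tag{10}
$$

Write $\widehat{\phi_0}(\omega)=\int\phi_0(g)e^{-\mathrm i\langle\omega,g\rangle}dg$. Fourier inversion gives

$$
\bar\phi=(2\pi)^{-d}\int\widehat{\phi_0}(\omega)\,\kappa(\omega)\,e^{\mathrm i\langle\omega,\theta\rangle}\,d\omega. \tag{11}
$$

On the support of $\kappa$ we have $\omega^\top\widehat\Sigma\omega\le\lambda nd$, and hence $\|\omega\|\le d\sqrt{\lambda n}$.

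**Step 3: Estimating the integral.** Condition on $\tilde x$, $\widehat F$ and $\widehat\Sigma$, and suppose that $\mathcal E$ holds. For the moment, allow unlimited fresh samples $Y_1,Y_2,\dots$. Draw $T\sim\mathrm{Poisson}(\ell/2)$ and put

$$
E(\omega)=\prod_{a=1}^T\big(1+2\mathrm i\langle\omega,Y_a\rangle/\ell\big).
$$

The Poisson generating function gives

$$
\mathbb EE(\omega)=e^{\mathrm i\langle\omega,\theta\rangle},\qquad \mathbb E|E(\omega)|^2=e^{2\omega^\top\Sigma\omega/\ell}.
$$

The second quantity is at most $e^{C\lambda d}$ on the support of $\kappa$.

Let $Z$ be the real part of (11) with $E(\omega)$ in place of the exponential. It has mean $\bar\phi$. The volumes of the balls of radii $r_0$ and $d\sqrt{\lambda n}$ have product at most $(2\pi e\lambda)^d$. By Minkowski's inequality,

$$
\|Z\|_{L^2}\le Cr_0^s(e\lambda)^de^{C\lambda d}\le Qn^{-s/2},\qquad Q=e^{C_1\lambda d}.
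$$

Here $C_1\ge1$ does not depend on $c_*$. Enlarge it so that $Q\ge\lambda^s$ and so that $\|\bar\phi\|\le Qn^{-s/2}$ always holds.

The node uses

$$
\widetilde Z=Z\,\mathbf 1\{T\le\ell,\ \|Z\|\le Q^3n^{-s/2}\},
$$

which needs only the last batch. On $\mathcal E$, this truncation changes the mean by at most $(Qe^{-cn}+Q^{-1})n^{-s/2}$. The complement of $\mathcal E$ contributes at most $2Q^3de^{-cn/d}n^{-s/2}$. By (8), a sufficiently small $c_*$ ensures both $Q^7\le k$ and

$$
\|\mathbb E\widetilde Z-\mathbb E\bar\phi\|\le CQ^{-1}n^{-s/2}\le C(\lambda n)^{-s/2}. \tag{12}
$$

**Step 4: Averaging.** Each node computes $\sum_qc_q(\tilde x+\Pi+\widetilde Z)$, reusing its samples for the different values of $q$. By (9), (10) and (12), the bias is at most $C(\lambda n)^{-s/2}$. The second moment about $x^*$ is at most $C/n+CQ^6n^{-s}$. The average over the $k$ independent views therefore has mean squared error at most

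$$
C(\lambda n)^{-s}+\frac C{kn}+\frac{CQ^6}{kn^s}\le\frac C{kn}+\frac C{(\lambda n)^s}.
$$

Since $\lambda\asymp\Lambda$, the theorem follows. □
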